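# A Short Proof of the Error Bound in the Matrix-Dilation Approach to Robust Semidefinite Programming

Claude

*Autonomous unpublished manuscript*

A short proof is given of the error bound of Oishi and Isaka for their reduced-size approximation of a robust semidefinite programming problem. The problem depends polynomially on a parameter in a polytope and, as in their theorem, is assumed to be strictly feasible and to have bounded level sets. The proof consists of one matrix identity and one completion of a square. It also yields more than the original statement: for all sufficiently fine divisions of the polytope, the error is at most a constant times the *square* of the maximum radius. Two supplements recover the explicit constants of the original linear bound and show that the exponent two cannot be raised in general.

**Keywords:** robust semidefinite programming, linear matrix inequalities, matrix dilation, error bound, Finsler's lemma.

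## 1. Introduction

In robust semidefinite programming (robust SDP), a linear matrix inequality (LMI) is imposed for every value of an uncertain parameter. Such problems are NP-hard in general [6] and are usually replaced by ordinary SDP problems that approximate them. The matrix-dilation approach [2, 7], which builds on a technique of Masubuchi–Shimemura [5], does this for polynomial parameter dependence. It divides the parameter region into subregions and imposes an enlarged LMI at the vertices of each subregion, with one constant multiplier per subregion.

Oishi [7] bounded the resulting error by a multiple of the maximum radius of the division. Oishi–Isaka [10] reduced the size of the approximate problem by means of a rectilinear Steiner arborescence. Their main theorem [10, Theorem 9] states that the linear bound survives this reduction, provided that the given problem is strictly feasible with bounded level sets and the division is fine enough. Their proof, the only one known to us, rests on four lemmas. Two compute the effect of a coordinate transformation entry by entry, the third estimates a Schur complement for regions inside the unit cube, and the fourth rescales a general region. A subgradient estimate for a perturbed problem then finishes the argument.

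In this paper, we prove the theorem without these steps. We write down a polynomial multiplier for which the dilated LMI splits exactly into the original constraint and a square. We then freeze this multiplier at the center of each subregion. After a square is completed, the only loss caused by freezing is of second order. Under the same assumptions, the error is therefore quadratic in the maximum radius, which implies the linear bound. We are not aware of an earlier quadratic bound for this approximate problem.

Several ingredients have precedents. Evaluating a multiplier at the center is an idea used in [10], and two of our auxiliary matrices occur there in another form (see Remark 4). Our identity is an explicit instance of the multiplier form of Finsler's lemma [1]. For strict inequalities, the existence of continuous or polynomial Finsler multipliers is studied by Ishihara–Kussaba–Borges [3]. Completing a square and moving toward a strictly feasible point are standard devices. Related work treats functional variables [8], region division for sum-of-squares approximations [4], and nonpolynomial parameter dependence [9]. No result of these papers is used in our proofs. All comparisons with [10] refer to the report version cited.

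The paper is organized as follows. Section 2 defines the two problems, and Section 3 states and proves the theorem. The next two sections are supplements on which the theorem does not depend: Section 4 recovers the constants of [10], and Section 5 shows that the exponent is sharp. Section 6 concludes.

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_\infty$ for the maximum norm, and $\overline\sigma(\cdot)$ for the largest singular value. For $\beta\in\mathbb Z_+^p$, we put $\theta^\beta=\theta_1^{\beta_1}\cdots\theta_p^{\beta_p}$ and $|\beta|=\beta_1+\cdots+\beta_p$. The $i$th unit vector is $e_i$, and $|V|$ is the cardinality of a set $V$. The relations $\succeq$ and $\succ$ refer to the semidefinite order. The optimal value of a problem $P$, understood as an infimum, is written $\min P$.

## 2. A robust SDP problem and its reduced-size approximate problem

This section recalls the setting of [10]. The given problem is

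$$
P:\quad \text{minimize } c^{\mathrm T}x\quad\text{subject to } E(x)\succeq O,\quad F(x,\theta)\succeq O\quad(\forall\theta\in\Theta).
$$

Here $x\in\mathbb R^n$, and $\Theta\subset\mathbb R^p$ is a polytope with nonempty interior. The symmetric matrix $E(x)$ is affine in $x$, and

$$
F(x,\theta)=\sum_{\beta\in V}F_\beta(x)\theta^\beta ,
$$

where each $F_\beta(x)$ is an $m\times m$ symmetric matrix affine in $x$, possibly zero.

The finite set $V\subset\mathbb Z_+^p$ is the vertex set of a *rectilinear Steiner arborescence* covering the support of $F$. Thus $0\in V$, and each nonzero $\beta\in V$ has a designated parent $\beta^-\in V$ with $\beta=\beta^-+e_{i(\beta)}$ for some index $i(\beta)$. We list $V$ so that every parent precedes its children.

We use four matrices whose block rows are indexed by $V$.

- $B(x)$ is the block column with blocks $F_\beta(x)$.
- $M(\theta)$ is the block column with blocks $\theta^\beta I_m$.
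- $Q$ is the block column $[I_m\ \ O\ \cdots\ O]^{\mathrm T}$.
- $H(\theta)$ has one block column for each nonzero $\beta\in V$. This column has $I_m$ in row $\beta$, has $-\theta_{i(\beta)}I_m$ in row $\beta^-$, and is zero elsewhere.

Since $\theta^\beta=\theta_{i(\beta)}\theta^{\beta^-}$, these matrices satisfy

$$
M(\theta)^{\mathrm T}Q=I_m,\qquad M(\theta)^{\mathrm T}B(x)=F(x,\theta),\qquad M(\theta)^{\mathrm T}H(\theta)=O. \tag{1}
$$

The matrix $G(x)$ of [10] is $G(x):=QB(x)^{\mathrm T}+B(x)Q^{\mathrm T}$.

A *division* $\Delta=\{\Theta^{[j]}\}_{j=1}^J$ is a family of convex polytopes whose union is $\Theta$ and whose interiors are nonempty and pairwise disjoint. The *radius* of $\Theta^{[j]}$ is $\min_{\theta\in\Theta^{[j]}}\max_{\theta'\in\Theta^{[j]}}\|\theta-\theta'\|_\infty$, and a minimizing $\theta$ is a *center*. The largest of the $J$ radii is denoted by $\overline{\mathrm{rad}}\,\Delta$.

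The approximate problem $P(\Delta)$ is to minimize $c^{\mathrm T}x$ over $x,W^{[1]},\dots,W^{[J]}$ subject to $E(x)\succeq O$ and

$$
G(x)+H(\theta)(W^{[j]})^{\mathrm T}+W^{[j]}H(\theta)^{\mathrm T}\succeq O \tag{2}
$$

for every $j$ and every vertex $\theta$ of $\Theta^{[j]}$.

Because $H$ is affine, (2) extends from the vertices to all of $\Theta^{[j]}$. Multiplying it by $M(\theta)^{\mathrm T}$ on the left and $M(\theta)$ on the right gives $2F(x,\theta)\succeq O$ by (1). Hence $\min P\le\min P(\Delta)$.

## 3. An upper bound on the approximation error

We work under the hypothesis of [10, Assumption 8].

**Assumption 1.**

(a) Some $x^\circ$ satisfies $E(x^\circ)\succ O$ and $F(x^\circ,\theta)\succ O$ for all $\theta\in\Theta$.

(b) For every $v$, the feasible points of $P$ with $c^{\mathrm T}x\le v$ form a bounded set. □

The main result is the following.

**Theorem 2.** *Under Assumption 1, there are positive numbers $C$ and $C_2$, independent of $\Delta$, such that every division with $\overline{\mathrm{rad}}\,\Delta\le C_2$ satisfies*

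$$
0\le\min P(\Delta)-\min P\le C\,(\overline{\mathrm{rad}}\,\Delta)^2 .
$$

*In particular, $\min P(\Delta)-\min P\le C_1\,\overline{\mathrm{rad}}\,\Delta$ for these divisions, where $C_1:=CC_2$.*

The last sentence is Theorem 9 of [10].

For the proof, consider the square matrix $N(\theta):=[Q\ \ H(\theta)]$. Since parents precede children, it is upper triangular with unit diagonal. Its inverse therefore exists and is polynomial in $\theta$.

**Lemma 3.** *There is a matrix $W(x,\theta)$, polynomial in $(x,\theta)$, such that, with the arguments suppressed,*

$$
G+HW^{\mathrm T}+WH^{\mathrm T}=2QFQ^{\mathrm T}+2HH^{\mathrm T}. \tag{3}
$$

*Proof.* Split the polynomial matrix $N^{-1}B$ into its first block $Y_0$ and the remaining part $Y$, so that $B=QY_0+HY$. Multiplying by $M^{\mathrm T}$ and using (1), we find $Y_0=F$. Thus

$$
B=QF+HY, \tag{4}
$$

and consequently $G=2QFQ^{\mathrm T}+HYQ^{\mathrm T}+QY^{\mathrm T}H^{\mathrm T}$. The choice $W:=H-QY^{\mathrm T}$ gives (3). □

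*Proof of Theorem 2.* The feasible region of $P$ is closed, so Assumption 1 provides an optimal solution $x^*$. Put $x_t:=(1-t)x^*+tx^\circ$. The set $\Theta$ is compact, $N$ is nonsingular, and $W$ is polynomial. Hence there are $\delta\in(0,1]$, $\lambda>0$, and $K>0$ such that, for all $\theta,\theta'\in\Theta$ and $t\in[0,1]$,

$$
2F(x^\circ,\theta)\succeq\delta I,\qquad
N(\theta)N(\theta)^{\mathrm T}\succeq\lambda I,\qquad
\overline\sigma[W(x_t,\theta')-W(x_t,\theta)]\le K\|\theta'-\theta\|_\infty .
$$

Set $C_2:=\sqrt{\delta\lambda}/K$. Given a division with $r:=\overline{\mathrm{rad}}\,\Delta\le C_2$, take $t:=(r/C_2)^2\le1$. Affinity in $x$ gives $E(x_t)\succeq O$ and $2F(x_t,\theta)\succeq t\delta I$ on $\Theta$.

Let $W^{[j]}:=W(x_t,\theta^{\mathrm c})$, where $\theta^{\mathrm c}$ is a center of $\Theta^{[j]}$. At a vertex $\theta$ of $\Theta^{[j]}$, the difference $D:=W^{[j]}-W(x_t,\theta)$ satisfies $\overline\sigma(D)\le Kr$. By (3), the left-hand side of (2) at $(x_t,\theta)$ is

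$$
\begin{aligned}
2QFQ^{\mathrm T}+2HH^{\mathrm T}+HD^{\mathrm T}+DH^{\mathrm T}
&=2QFQ^{\mathrm T}+HH^{\mathrm T}+(H+D)(H+D)^{\mathrm T}-DD^{\mathrm T}\\
&\succeq t\delta\,(QQ^{\mathrm T}+HH^{\mathrm T})-K^2r^2I\\
&\succeq(t\delta\lambda-K^2r^2)I=O .
\end{aligned}
$$

Here we used $t\delta\le1$ and $QQ^{\mathrm T}+HH^{\mathrm T}=NN^{\mathrm T}$. So $x_t$, with these multipliers, is feasible for $P(\Delta)$, and

$$
\min P(\Delta)-\min P\le c^{\mathrm T}(x_t-x^*)=\frac{K^2\,c^{\mathrm T}(x^\circ-x^*)}{\delta\lambda}\,r^2 .
$$

Any positive $C$ not smaller than the coefficient of $r^2$ will do. □

**Remark 4.** In the notation of [10], $N^{-1}$ is $L^{\mathrm T}$ and $Y$ is $F_{**}^{\mathrm T}$. The proof above never needs their entries. The reason is the choice of multiplier. In [10], it is $H(\theta^{\mathrm c})$ divided by the radius, and its large size has to dominate the cross term $HYQ^{\mathrm T}$ and its transpose. Here the multiplier stays bounded and cancels these terms at the center. □

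## 4. Explicit constants for the linear bound

Particular values of $C_1$ and $C_2$ are given in [10, (9) and (10)]. For completeness, we show that they follow from (4) by a scalar estimate. This section uses the multiplier and the scaling of [10].

Let $P_\epsilon$ be the problem $P$ with $F\succeq O$ replaced by $F\succeq\epsilon I$. Its optimal value is convex and nondecreasing in $\epsilon$. Under Assumption 1, choose the following data.

- $\epsilon_0>0$ is such that $P_{\epsilon_0}$ is strictly feasible.
- $g$ is an upper bound on the left derivative of $\min P_\epsilon$ at $\epsilon_0$.
- $X$ is the set of feasible points of $P$ with $c^{\mathrm T}x\le v_0$, for some $v_0\ge\min P_{\epsilon_0}$.

Define

$$
\overline\theta:=\max\{1,\max_{\theta\in\Theta}\|\theta\|_\infty\},\qquad
T:=\mathrm{diag}\{\overline\theta^{\,|\beta|}I_m\}_{\beta\ne0},\qquad
\overline U:=\max_{x\in X,\ \theta\in\Theta}\overline\sigma[TY(x,\theta)].
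$$

Back substitution in (4) gives $Y_\beta=\sum_\alpha F_\alpha(x)\theta^{\alpha-\beta}$, where $\alpha$ runs over $\beta$ and its descendants. Hence $\overline U$ is the number defined in [10, (8)].

**Proposition 5.** *Let Assumption 1 hold and put $\kappa:=\overline U+\sqrt{|V|}$. If $r:=\overline{\mathrm{rad}}\,\Delta\le\min\{2\overline\theta\epsilon_0/\kappa^2,\ \overline\theta/|V|\}$, then*

$$
\min P(\Delta)-\min P\le \frac{g\kappa^2}{2\overline\theta}\,r .
$$

The constants of [10] are these with $\sqrt{|V|}$ enlarged to $\sqrt{|V|m}$, so they are valid as well.

*Proof.* Put $\epsilon:=\kappa^2r/(2\overline\theta)\le\epsilon_0$ and let $x\in X$ be optimal for $P_\epsilon$. Convexity gives $c^{\mathrm T}x-\min P\le g\epsilon$. It remains to verify (2) with $W^{[j]}:=(\overline\theta/r)H(\theta^{\mathrm c})T^{-2}$, where $\theta^{\mathrm c}$ is a center of $\Theta^{[j]}$.

Fix a vertex $\theta$ of $\Theta^{[j]}$ and a vector $z=(z_\beta)_{\beta\in V}$. The vector $y:=H(\theta)^{\mathrm T}z$ has blocks $y_\beta=z_\beta-\theta_{i(\beta)}z_{\beta^-}$. Write

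$$
u:=\|z_0\|,\qquad \eta_\beta:=\overline\theta^{\,-|\beta|}\|y_\beta\|,\qquad \eta:=\|T^{-1}y\|=\Big(\sum_\beta\eta_\beta^2\Big)^{1/2}.
$$

All sums in this proof run over nonzero vertices, and $\gamma<\beta$ refers to the listing of $V$. The triangle inequality along the path from the origin to $\beta^-$ gives $\overline\theta^{\,-|\beta^-|}\|z_{\beta^-}\|\le u+\sum_{\gamma<\beta}\eta_\gamma$. By (4), half the quadratic form of (2) at $z$ equals

$$
\begin{aligned}
&z_0^{\mathrm T}Fz_0+y^{\mathrm T}Yz_0+\frac{\overline\theta}{r}\sum_\beta\overline\theta^{\,-2|\beta|}\,y_\beta^{\mathrm T}\big[y_\beta+(\theta_{i(\beta)}-\theta^{\mathrm c}_{i(\beta)})z_{\beta^-}\big]\\
&\qquad\ge\epsilon u^2-\overline Uu\eta+\frac{\overline\theta}{r}\eta^2-\sum_\beta\eta_\beta\Big(u+\sum_{\gamma<\beta}\eta_\gamma\Big)\\
&\qquad\ge\epsilon u^2-\kappa u\eta+\Big(\frac{\overline\theta}{r}-\frac{|V|}{2}\Big)\eta^2
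\ \ge\ \frac{\overline\theta}{2r}\Big(\eta-\frac{\kappa r}{\overline\theta}u\Big)^2\ge0 .
\end{aligned}
$$

The second inequality uses $\sum_\beta\eta_\beta\le\sqrt{|V|}\,\eta$, and the third uses $|V|\le\overline\theta/r$. □

## 5. An example

The following problem shows that the exponent in Theorem 2 cannot be increased in general.

**Example 6.** Minimize $x$ subject to $x+\theta_1\theta_2\ge0$ for all $\theta\in[0,1]^2$, with $E(x)\equiv1$. Assumption 1 holds and $\min P=0$. The arborescence $0\to e_1\to e_1+e_2$ gives

$$
G(x)=\begin{bmatrix}2x&0&1\\0&0&0\\1&0&0\end{bmatrix},\qquad
H(\theta)=\begin{bmatrix}-\theta_1&0\\1&-\theta_2\\0&1\end{bmatrix}.
$$

Let $\Delta$ consist of $k^2$ equal squares and put $a:=1/(6k)$, so that $\overline{\mathrm{rad}}\,\Delta=3a$. The square at the origin has vertices $\theta^{(1)}=(0,0)$, $\theta^{(2)}=(6a,0)$, and $\theta^{(3)}=(0,6a)$. At these vertices, test (2) with

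$$
z^{(1)}=[1\ \ \ 2a\ \ \ {-2a^2}]^{\mathrm T},\qquad z^{(2)}=[1\ \ \ 5a\ \ \ a^2]^{\mathrm T},\qquad z^{(3)}=[1\ \ \ {-a}\ \ \ {-5a^2}]^{\mathrm T},
$$

respectively. The vectors $H(\theta^{(q)})^{\mathrm T}z^{(q)}$ are $2w$, $-w$, and $-w$, where $w=[a\ \ {-a^2}]^{\mathrm T}$. Since $2z^{(1)}-z^{(2)}-z^{(3)}=0$, the multiplier drops out of the sum of the three inequalities, leaving $6x-12a^2\ge0$. For every $k$, therefore,

$$
\min P(\Delta)-\min P\ge2a^2=\tfrac29\,(\overline{\mathrm{rad}}\,\Delta)^2 . \qquad\square
$$

## 6. Conclusion

The error bound of Oishi–Isaka follows from the identity (3) and the completion of a square. Under their assumptions of strict feasibility and bounded level sets, the same argument bounds the error of a sufficiently fine division by a multiple of its squared maximum radius. This order is best possible in general.
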